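# Dynamic Regret for Bandits with a Compressible Sequence of Optimal Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-stationary stochastic bandits with $K$ arms and horizon $N$. A dynamic regret of $\widetilde O(\sqrt{KN(S+1)})$ is attainable without knowing the number $S$ of switches of the optimal arm. Since $S+1$ is the size of the run-length encoding of the sequence of optimal arms, we ask whether a better compressor can take its place, namely the number $Z$ of Lempel–Ziv phrases. If $Z$ is known, regret $\widetilde O(\sqrt{KNZ})$ is easy to obtain. We show that without this knowledge the right rate is instead $\sqrt{KN}\min\{\sqrt{S+1},Z\}$. One algorithm attains this rate up to logarithmic factors. For fixed $K$, no algorithm that is near-optimal when the optimal arm never changes can improve it by a polynomial factor, even against an oblivious adversary. Thus compression helps exactly when it beats the square root of the run-length size. For fixed $K$, we also determine, up to subpolynomial factors, the whole trade-off obtained by accepting more regret when the optimal arm never changes.

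## 1 Introduction

In the multi-armed bandit problem, a learner repeatedly plays one of $K$ arms and sees only the reward of that arm. When the reward distributions vary over the $N$ time steps, the usual performance measure is the dynamic regret, which compares the learner with the sequence $a^*=(a_1^*,\dots,a_N^*)$ of optimal arms. Sublinear dynamic regret requires the environment to be simple in some sense, and one would like to benefit from simplicity without being told how much of it there is.

Auer et al. (2019) achieved this for the number of changes in the reward distributions. Abbasi-Yadkori, György and Lazić (2022) and, independently, Suk and Kpotufe (2022) showed that only $a^*$ needs to be simple. If it switches $S$ times, then regret $\widetilde O(\sqrt{KN(S+1)})$ is attainable without knowing $S$, however the rewards move. Suk and Kpotufe further discount switches that cost little reward. Zhang (2026) recently extended the $\sqrt{KN(S+1)}$ rate to arbitrary switching comparators against an oblivious adversary.

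Counting switches is a crude way to measure a sequence. If two arms take turns being optimal, then $S=N-1$ and these bounds are vacuous, although the pattern is trivial. The standard remedy in data compression is to count the phrases $Z$ of a Lempel–Ziv parse (Ziv and Lempel, 1977). Always $Z\le 2(S+1)$, and $Z$ remains small when patterns recur, periodically or not. In this paper we ask: *can the number of switches be replaced by the number of phrases, and if not, what is the best bound in terms of both?*

Under full information, the use of compression for prediction is classical (Feder et al., 1992). For bandits, Oh et al. (2019) compete with periodic sequences given a bound on the period, and Chen et al. (2020) learn unknown periods when the mean rewards themselves are periodic. The closest negative result is due to Marinov and Zimmert (2021). They show that regret $B$ against a small policy class can force regret of order $N\log|\Pi|/B$ against a larger class $\Pi$. Their bound for switching sequences needs an adaptive adversary. Against an oblivious one, they use specially built classes on random contexts, and obtain the matching bound for proper algorithms and a weaker impossibility result for all algorithms. This does not settle any particular class of sequences, as the positive results for $S$ demonstrate.

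We show that the adaptive rate is
$$\sqrt{KN}\,\min\{\sqrt{S+1},\,Z\}.$$
The upper bound improves on $\sqrt{KN(S+1)}$ whenever $Z\ll\sqrt S$. The lower bound is our main result. It holds for all algorithms against an oblivious adversary, and for fixed $K$ it matches the upper bound up to logarithms and a factor $S^\varepsilon$. In particular, $S$ cannot be replaced by $Z$, or even by $S^{0.99}Z^{0.01}$.

The reason is as follows. To discover that a neglected arm is sometimes better by $\Delta$, the learner needs about $\Delta^{-2}$ samples from time steps at which it is better. When there are few switches, such time steps are adjacent. When there are only few phrases, they can be scattered. The obstacle to a proof is that a compressible sequence is full of repetitions, which an adaptive learner can locate from correlations in the rewards. We therefore plant the same repetitions in environments whose optimal arm never changes, and prove that the learner cannot collect enough copies of any one block to tell the two cases apart.

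This argument uses priors with matching moments, as in Lepski et al. (1999) and Juditsky and Nemirovski (2002). It also needs a bound on multicollisions in a random layered graph under noisy adaptive queries. Such multicollisions are familiar from iterated hash functions (Joux, 2004). A related contrast between run-length and Lempel–Ziv encoding, for the query complexity of estimating compressed size, appears in Raskhodnikova et al. (2007).

### 1.1 Notation

We write $[K]=\{1,\dots,K\}$ and $[n':n]=\{n',\dots,n\}$. For a sequence $(c_n)$, we let $c_I=\sum_{n\in I}c_n$ and $c_{n':n}=c_{[n':n]}$. Indicators are written $\mathbb I\{\cdot\}$. Logarithms are natural unless a base is shown, and $\widetilde O$ hides powers of $\log N$. The letter $C$ denotes universal constants, and $c_\varepsilon,C_\varepsilon$ denote positive constants depending only on $\varepsilon$. Their values may differ between occurrences.

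## 2 Problem setting

The learner knows $K$ and $N$, where $2\le K\le N$. An environment specifies in advance, for each time step $n$ and arm $a$, a reward distribution on $[0,1]$ with mean $g_n(a)$. Rewards are independent across time steps. At time $n$ the learner plays $A_n$ and observes its reward $r_n$. With $g_n^*=\max_a g_n(a)$, the dynamic regret is
$$R_N=\sum_{n=1}^N\big(g_n^*-g_n(A_n)\big).$$
A sequence $a^*$ is *optimal* if $g_n(a_n^*)=g_n^*$ for all $n$.

For a finite sequence $x$ of arms, let $S(x)$ be the number of indices $n$ with $x_n\ne x_{n+1}$. A *parse* cuts $x$ into consecutive phrases. Each phrase is either a single symbol or a copy of a substring that starts at an earlier position, possibly overlapping the phrase itself. Let $Z(x)$ be the least number of phrases in a parse.

A constant sequence needs at most two phrases, so $Z(x)\le2(S(x)+1)$. A periodic sequence with $j$ switches inside its first period has $Z(x)\le 2j+3$, whatever the period.

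Our upper bound is most naturally stated with
$$\Gamma(x)=\min\Big\{\sum_j Z(x^j)^2:\ x\text{ is the concatenation of }x^1,x^2,\dots\Big\}.$$
Concatenating parses, using a single piece, and cutting at the switches give, respectively, the three inequalities in
$$Z(x)\le\Gamma(x)\le\min\{Z(x)^2,\ 4(S(x)+1)\}.\tag{1}$$

For a given algorithm, let $\mathcal R(S,Z)$ be the supremum of $\mathbb E[R_N]$ over environments that have an optimal sequence with $S(a^*)\le S$ and $Z(a^*)\le Z$. Let $\mathcal R_0=\mathcal R(0,2)$ be its worst-case regret when the optimal arm never changes. The classical lower bound for stationary Bernoulli bandits (Auer et al., 2002, proof of Theorem 5.1) gives a universal $c_0>0$ such that, for every algorithm and all $Z\ge2$,
$$\mathcal R(S,Z)\ge\mathcal R_0\ge c_0\sqrt{KN}.\tag{2}$$

## 3 Algorithm

Our starting point is Exp4 (Auer et al., 2002), with every sequence $x\in[K]^N$ as an expert and with the prior $\pi(x)\propto N^{-4Z(x)}$. A phrase has at most $K+N^2\le 2N^2$ descriptions, so $\sum_xN^{-4Z(x)}\le\sum_{z\ge1}(2/N^2)^z\le1$. Hence
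$$\log(1/\pi(x))\le4Z(x)\log N.\tag{3}$$
With learning rate $B/(KN)$, this gives regret $\widetilde O(B+KNZ/B)$. To obtain the square-root dependence on $S$ as well, the learning rate must sometimes grow, but it must not grow much when $Z$ is small.

Our algorithm, called AUDIT, doubles the rate only after it has measured a correspondingly large regret. The measurement uses intervals of all lengths, chosen at random as in Auer et al. (2019) and Abbasi-Yadkori et al. (2022). The architecture follows Zhang (2026): a main learner, challengers on dyadic intervals, a random assignment of time steps, and doubling driven by accumulated improvement. Our challengers range over all compressible sequences, and our analysis relies on the nonnegativity of instantaneous dynamic regret.

### 3.1 The AUDIT algorithm

**Exp4.** An expert $\xi$ recommends a distribution $\xi_n$ over the arms at time $n$. A sequence $x$ recommends the point mass at $x_n$. Exp4 with prior $\omega$ and rate $\eta$ starts with weights $\omega(\xi)$. When asked to play, it draws $A_n$ from the weighted average $P_n$ of the recommendations. It then sets $\hat\ell_n(a)=\mathbb I\{A_n=a\}(1-r_n)/P_n(a)$ and multiplies the weight of each $\xi$ by $\exp(-\eta\langle\xi_n,\hat\ell_n\rangle)$. At other time steps its weights do not change.

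**Intervals.** In an episode that starts at time $t_s$, the *dyadic intervals of level $i$* are the sets $[t_s+j2^i:t_s+(j+1)2^i-1]$, $j\ge0$, that are contained in $[N]$. Put
$$H=\lfloor\log_2N\rfloor+2,\qquad q_I=\sqrt{|I|/N},\qquad\rho_I=4\sqrt{|I|\log N}.$$
The levels are $0,\dots,H-2$, and there are at most $2N$ dyadic intervals.

> **Algorithm 1: AUDIT.** Input: $B\ge\sqrt{KN}$.
>
> For episodes $s=0,1,2,\dots$, until time $N$ is reached:
>
> 1. Set $B_s=2^sB$ and $W=0$. Start the *main learner*, a new copy of Exp4 with prior $\pi$ and rate $B_s/(KN)$. Let $p_n$ denote its distribution over the arms at time $n$.
> 2. Select each dyadic interval $I$ independently with probability $q_I$. Give each selected $I$ an *auditor*, a new copy of Exp4 with rate $(K|I|)^{-1/2}$. Its experts are the sequences $x$, with prior $\pi(x)/2$, and one expert recommending $p_n$, with prior $1/2$.
> 3. At each time step $n$:
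>    - Draw $U_n$ uniformly from $\{*,0,\dots,H-2\}$.
>    - If $U_n=*$, the main learner plays. If $n$ lies in a selected interval of level $U_n$, the auditor of that interval plays. Otherwise, draw $A_n$ from $p_n$ and update nothing.
>    - For each selected interval $I$ ending at $n$, of level $i$, compute
>    $$Y_I=\sum_{t\in I}\big(\mathbb I\{U_t=i\}-\mathbb I\{U_t=*\}\big)r_t.$$
>    If $Y_I\ge4\rho_I$, add $Y_I/q_I$ to $W$.
>    - If $W\ge12B_s$, end the episode.

### 3.2 Regret of AUDIT and its optimality

**Theorem 3.1.** *For every environment, every optimal sequence $a^*$ and every $B\ge\sqrt{KN}$, AUDIT satisfies*
$$\mathbb E[R_N]\le C\log^3N\left(B+\min\Big\{\sqrt{KN\,\Gamma(a^*)},\ \frac{KN\,Z(a^*)}{B}\Big\}\right).$$
*In particular, by (1), the choice $B=\sqrt{KN}$ gives*
$$\mathbb E[R_N]\le C\log^3N\cdot\sqrt{KN}\,\min\big\{\sqrt{S(a^*)+1},\,Z(a^*)\big\}.$$

The next theorem is the converse. Since $Z(x)\le2(S(x)+1)$, the restriction $Z\le S$ costs only constant factors.

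**Theorem 3.2.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all integers $2\le K\le N$ and $2\le Z\le S\le N$, every algorithm satisfies*
$$\mathcal R(S,Z)\ge c_\varepsilon S^{-\varepsilon}\min\Big\{\sqrt{SN},\ \frac{KNZ}{\mathcal R_0}\Big\}.$$

To compare the theorems, take any algorithm and run AUDIT with $B=\max\{\mathcal R_0,\sqrt{KN}\}$, where $\mathcal R_0$ belongs to that algorithm. By (1) and (2), the value $\mathcal R(S,Z)$ of AUDIT exceeds that of the given algorithm by a factor of at most $C_\varepsilon\sqrt K\,S^\varepsilon\log^3N$, simultaneously for all $2\le Z\le S\le N$. For fixed $K$, the attainable guarantees are therefore described by the one-parameter family
$$B+\min\{\sqrt{SN},\,NZ/B\}.$$
If the number of switches is unrestricted ($S=N$), the factor $\sqrt K$ disappears, because the regret never exceeds $N$.

**Corollary 3.3.** *Let $\alpha,\beta\ge0$. An algorithm with*
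$$\mathbb E[R_N]=\widetilde O\Big(\sqrt{KN\,Z(a^*)^\alpha(S(a^*)+1)^\beta}\Big)$$
*in all environments exists if and only if $\alpha+2\beta\ge2$.*

*Proof.* If $\alpha+2\beta\ge2$, then $Z^\alpha(S+1)^\beta\ge\min\{Z^2,S+1\}$, and Theorem 3.1 applies. Conversely, take $K=2$ and $S=N=Z^2\to\infty$. The assumed bound gives $\mathcal R_0=\widetilde O(\sqrt N)$ and $\mathcal R(S,Z)=\widetilde O(N^{1/2+\alpha/4+\beta/2})$. Theorem 3.2 gives $\mathcal R(S,Z)\ge N^{1-\varepsilon-o(1)}$ for every $\varepsilon>0$. ∎

Theorem 3.1 is proved in Section 4 and Theorem 3.2 in Section 5. The two sections can be read independently.

## 4 Analysis of the algorithm

Fix the environment and $a^*$, and write $Z=Z(a^*)$ and $\Gamma=\Gamma(a^*)$.

### 4.1 A useful lemma

We need the standard guarantee of Exp4 in the following form. Its proof is recalled in Appendix A.

**Lemma 4.1.** *Suppose Exp4 plays on a random set $T$ of time steps, with all $P_n(a)>0$. Suppose the event $\{n\in T\}$ and the recommendations at time $n$ are determined before $A_n$ is drawn. Then, for every expert $\xi$,*
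$$\mathbb E\sum_{n\in T}\big(\langle\xi_n,g_n\rangle-g_n(A_n)\big)\le\frac{\log(1/\omega(\xi))}\eta+\frac{\eta K\,\mathbb E|T|}2.$$

Positivity of $P_n$ holds for all our copies of Exp4, since every sequence has positive weight.

### 4.2 Preliminaries to the proof of Theorem 3.1

Until Section 4.4, we fix an episode $s$ and condition on the history before it. We imagine that the episode continues until time $N$ regardless of $W$. Let $W_n$ be the value of $W$ after time step $n$ in this run. Let $\tau$ be the first $n$ with $W_n\ge12B_s$, or $N$ if there is none. The actual episode is the part of this run up to time $\tau$.

Let $c_n=g_n^*-\langle p_n,g_n\rangle\in[0,1]$ be the instantaneous regret of the main learner. For a dyadic interval $I$ of level $i$, let $I'=\{n\in I:U_n=i\}$. We decompose
$$Y_I=X_I-G_I+\zeta_I,\tag{4}$$
where
$$X_I=\sum_{n\in I'}g_n^*-\sum_{n\in I:\,U_n=*}r_n,\qquad G_I=\sum_{n\in I'}\big(g_n^*-g_n(A_n)\big)\ge0,\qquad\zeta_I=\sum_{n\in I'}\big(r_n-g_n(A_n)\big).$$
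The contribution of time step $n$ to $X_I$ lies in $[-1,1]$ and has conditional mean $c_n/H$. The Azuma–Hoeffding inequality therefore gives
$$\mathbb P(|X_I-c_I/H|>\rho_I)\le2N^{-8},\qquad\mathbb P(|\zeta_I|>\rho_I)\le2N^{-8}.\tag{5}$$

Let $\mathcal G$ be generated by all the $U_n$ and by the pairs $(A_n,r_n)$ with $U_n=*$. The variables $p_n$, $c_n$ and $X_I$ are $\mathcal G$-measurable, and $\mathcal G$ is independent of the selection of intervals.

Given $\mathcal G$, the auditor of $I$ is a copy of Exp4 with fixed recommendations that plays on the fixed set $I'$. These sets are disjoint. Hence the selections and plays associated with different intervals are independent given $\mathcal G$. The second bound in (5) also holds given $\mathcal G$ and the selections.

### 4.3 Bounding the regret of an episode

We first show that auditing is cheap.

**Lemma 4.2.** *The expected regret of the episode is at most $\mathbb E[c_{t_s:\tau}]+2H\sqrt{KN}$. Moreover,*
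$$\mathbb E[c_{t_s:N}]\le\frac{4HKNZ\log N}{B_s}+\frac{B_s}2.$$

*Proof.* The regret of the episode equals $c_{t_s:\tau}+\sum_{n=t_s}^\tau(\langle p_n,g_n\rangle-g_n(A_n))$. A summand has conditional mean zero unless an auditor plays.

Condition on the selections. For each selected $I$, apply Lemma 4.1 with $T=I'\cap[t_s:\tau]$ and the expert recommending $p_n$. The expected contribution of this auditor is at most $(\log2+\frac12)\sqrt{K|I|}\le2\sqrt{K|I|}$. The first claim follows from
$$\sum_I2q_I\sqrt{K|I|}=2\sqrt{K/N}\sum_I|I|\le2H\sqrt{KN}.$$

For the second claim, apply Lemma 4.1 to the main learner and the expert $a^*$. The left side is $\mathbb E[c_{t_s:N}]/H$, and $\mathbb E|T|\le N/H$. Now use (3). ∎

The next lemma shows that a sufficiently large learning rate is rarely doubled.

**Lemma 4.3.** *If $B_s^2\ge8HKNZ\log N$, then $\mathbb P(W_N\ge12B_s)\le1/4$.*

*Proof.* Except with probability $8N^{-7}$, none of the deviations in (5) occurs. In that case (4) gives $Y_I\le c_I/H+2\rho_I$ for all $I$, so $Y_I\ge4\rho_I$ implies $Y_I\le2c_I/H$. In every case $W_N\le2N^2$. Since $c_I$ is independent of whether $I$ is selected,
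$$\mathbb E[W_N]\le\frac2H\sum_I\mathbb E[c_I]+16N^{-5}\le2\,\mathbb E[c_{t_s:N}]+\frac12\le3B_s,$$
where the last step uses Lemma 4.2. Markov's inequality finishes the proof. ∎

Conversely, an episode ends before the main learner has lost too much.

**Lemma 4.4.** *We have $\mathbb E[c_{t_s:\tau}]\le CH\big(B_s+\sqrt{KN\Gamma}\log N\big)$.*

*Proof.* Let $J_1,J_2,\dots$ be the intervals occupied by the pieces of $a^*$ in a decomposition attaining $\Gamma$. Let $z_j$ be the least number of phrases of the $j$th piece, and put
$$\sigma_j=22z_j\sqrt K\log N,\qquad\sigma=\Big(\sum_j\sigma_j^2\Big)^{1/2}=22\sqrt{K\Gamma}\log N.$$
Condition on $\mathcal G$, and assume that $|X_I-c_I/H|\le\rho_I$ for all $I$. By (5), the complementary event contributes at most $1$ to the expectation. Call a dyadic interval $I$ *costly* if it is contained in some $J_j$ and $c_I\ge10H\sigma_j\sqrt{|I|}$. In that case write $\sigma_I=\sigma_j$.

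*Costly intervals raise $W$.* Padding the $j$th piece with arm 1 on both sides gives a sequence that agrees with $a^*$ on $J_j$ and has at most $z_j+4\le5z_j$ phrases. For a selected costly $I\subseteq J_j$, Lemma 4.1 and (3) bound the conditional mean of $G_I$ by
$$\big(20z_j\log N+\log2+\tfrac12\big)\sqrt{K|I|}\le\sigma_I\sqrt{|I|}.$$
Since $G_I\ge0$, Markov's inequality and (5) show that, with probability at least $1/2$, both $G_I\le4\sigma_I\sqrt{|I|}$ and $|\zeta_I|\le\rho_I$ hold. As $\rho_I\le\sigma_I\sqrt{|I|}$, (4) then gives $Y_I\ge4\sigma_I\sqrt{|I|}\ge4\rho_I$.

Say that a costly $I$ *succeeds* if it is selected and $Y_I\ge4\sigma_I\sqrt{|I|}$. Successes are independent, have probability at least $q_I/2$, and add at least $4\sigma_I\sqrt N$ to $W$. Thus
$$W_t\ge V_t:=\sum_{\text{costly }I\subseteq[t_s:t]}4\sigma_I\sqrt N\ \mathbb I\{I\text{ succeeds}\},\qquad\lambda_t:=\mathbb E[V_t\mid\mathcal G]\ge2\sum_{\text{costly }I\subseteq[t_s:t]}\sigma_I\sqrt{|I|}.$$

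*Large regret produces costly intervals.* Partition each $J_j\cap[t_s:t]$ into maximal dyadic intervals. There are at most two of each length, so the square roots of their lengths sum to at most $7\sqrt{|J_j|}$. Repeatedly replace a costly interval by its two halves. This process stops because singletons are not costly.

Every final interval is not costly, and it is either an initial interval or half of a costly one. Therefore, by the Cauchy–Schwarz inequality,
$$c_{t_s:t}\le70H\sum_j\sigma_j\sqrt{|J_j|}+10\sqrt2\,H\sum_{\text{costly }I\subseteq[t_s:t]}\sigma_I\sqrt{|I|}\le70H\sigma\sqrt N+8H\lambda_t.\tag{6}$$

*Conclusion.* Fix $y\ge24B_s$, and let $t$ be the first time at which $c_{t_s:t}\ge70H\sigma\sqrt N+8Hy$, if there is one. This time is $\mathcal G$-measurable, and (6) gives $\lambda_t\ge y$.

If $c_{t_s:\tau}>70H\sigma\sqrt N+8Hy+1$, then $t$ exists and $\tau>t$, so $V_t<12B_s\le\lambda_t/2$. The summands of $V_t$ are independent and lie in $[0,4\sigma\sqrt N]$. By the Chernoff bound, this event has probability at most $\exp(-y/(32\sigma\sqrt N))$. Integrating over $y$ gives
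$$\mathbb E[c_{t_s:\tau}\mid\mathcal G]\le70H\sigma\sqrt N+1+8H\big(24B_s+32\sigma\sqrt N\big).\qquad∎$$

### 4.4 Summing over the episodes

Let $\Phi=\min\{\sqrt{KN\Gamma},KNZ/B\}$. By Lemmas 4.2 and 4.4, the expected regret of episode $s$, given that it is reached, is at most $CH(B_s+\Phi\log N)$.

Let $s^*$ be the first $s\ge0$ satisfying the condition of Lemma 4.3. Since $B^2\ge KN$ and $Z\le N$, we have $s^*\le C\log N$. The quantity $\sqrt{KNZ}$ is at most $\sqrt{KN\Gamma}$ and at most $B+KNZ/B$, so it is at most $B+\Phi$. Hence $B_{s^*}\le C(B+\Phi)\log N$.

By Lemma 4.3, episode $s^*+j$ is reached with probability at most $4^{-j}$. Consequently,
$$\mathbb E[R_N]\le CH\big(3B_{s^*}+(s^*+2)\Phi\log N\big)\le C(B+\Phi)\log^3N.$$
This proves Theorem 3.1. ∎

## 5 Analysis of the lower bound

Fix $\varepsilon>0$, and put $D=\lceil3/\varepsilon\rceil$ and $k=2D+1$. We first define a testing problem and prove that it is hard. We then embed it in a bandit problem.

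### 5.1 Preliminaries to the proof of Theorem 3.2

The following lemma is proved in Appendix A.

**Lemma 5.1.** *There are $\kappa\in(0,1]$ and finitely supported probability distributions $\mu_0,\mu_1$, depending only on $D$, such that:*

1. *$\mu_0$ is supported on $[-2,-1]$;*
2. *$\mu_1$ is supported on $[-2,-1]\cup\{1\}$, and $\mu_1(\{1\})=\kappa$;*
3. *$\mu_0$ and $\mu_1$ have the same moments of every order less than $2k$.*

**The random graph.** Let $b,w,m,Q$ be positive integers with
$$b\ge16,\qquad w\le b^{2D},\qquad Q\le wm/b,\tag{7}$$
and put $\Delta=(bm)^{-1/2}\le1/4$.

Consider a directed multigraph with layers $0,\dots,D$. Layer $0$ contains only a root, and every other layer has $w$ vertices. Each vertex in a layer $d<D$ has $b$ numbered outgoing edges, whose heads are uniform in layer $d+1$. All heads are independent.

We call the vertices of layer $D$ *colors* and the elements of $[b]^D$ *blocks*. A block $u$ specifies a path from the root, which ends at a color $\chi(u)$. Each color $v$ carries a label $\theta_v$. Under hypothesis $i\in\{0,1\}$, the labels are drawn from $\mu_i$, independently of each other and of the graph.

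**Testers.** A *tester* sees neither the graph nor the labels. It makes at most $Q$ queries and then outputs a bit. Each query is a block $u$, chosen using the earlier answers and an independent random seed. No block may be queried more than $m$ times. The answer is a new random sign, equal to $y\in\{-1,1\}$ with probability $(1+\Delta\theta_{\chi(u)}y)/2$.

**Lemma 5.2.** *If $b$ is at least a constant depending only on $D$, then the probabilities that a tester outputs $1$ under the two hypotheses differ by at most $\kappa/8$.*

We prove this lemma in the next two subsections. There, $o(1)$ denotes a quantity that tends to zero as $b\to\infty$ with $D$ fixed, uniformly over testers and over parameters satisfying (7).

### 5.2 Bounding the number of queries of one color

A tester can learn the heads of edges that it uses often. We first show that it has almost no control over where its initial uses of an edge lead.

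Call a query *fresh at layer $d$* if the edge through which it enters layer $d$ was used by fewer than $m$ earlier queries. For a vertex $v$ in a layer $d\ge1$, let $F_v$ be the number of queries that visit $v$ and are fresh at layer $d$.

**Lemma 5.3.** *Under either hypothesis, with probability $1-o(1)$, we have $F_v<km$ for all vertices $v$ other than the root.*

*Proof.* Fix $d\in[D]$. Condition on the seed, the labels, and the heads of all edges other than those entering layer $d$. There are at most $wb$ remaining edges $e$, and their heads $\varphi(e)$ are independent and uniform.

The answers $y_1,\dots,y_{t-1}$ now determine whether query $t$ is made, and the edge $e_t$ through which it enters layer $d$. They also determine the label $\vartheta_t(v)$ that it would reach if $\varphi(e_t)$ were $v$. Define
$$\Lambda_t(e,v)=\prod_{t'<t:\ e_{t'}=e}\big(1+\Delta\vartheta_{t'}(v)y_{t'}\big).$$
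The likelihood of the first $t-1$ answers is proportional to $\prod_e\Lambda_t(e,\varphi(e))$. Given these answers, the heads are therefore still independent, and the probability that $\varphi(e)=v$ is proportional to $\Lambda_t(e,v)$.

Call query $t$ *balanced* if $|\log\Lambda_t(e_t,v)|\le1$ for all $v$. This property is determined by the earlier answers, and it implies
$$\mathbb P\big(\varphi(e_t)=v\mid y_1,\dots,y_{t-1}\big)\le\exp(2)/w\le8/w\quad\text{for all }v.\tag{8}$$

*Fresh queries are balanced.* Fix $e$ and $v$, and for this step condition also on all heads. If query $t$ is the $j$th one to use $e$, let $x_j=\Delta\vartheta_t(v)y_t$. If there is no such query, let $x_j=0$.

We have $|x_j|\le2\Delta\le1/2$, and the mean $\bar x_j$ of $x_j$ given the past satisfies $|\bar x_j|\le4\Delta^2$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, for every $l\le m$,
$$\Big|\sum_{j\le l}\log(1+x_j)\Big|\le\Big|\sum_{j\le l}(x_j-\bar x_j)\Big|+8m\Delta^2.$$
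The last term is $8/b\le1/2$. By the maximal Azuma–Hoeffding inequality, the first term on the right exceeds $1/2$ for some $l\le m$ with probability at most $2\exp(-1/(32m\Delta^2))=2\exp(-b/32)$. Hence all queries that are fresh at layer $d$ are balanced, except with probability $2w^2b\exp(-b/32)$.

*Balanced queries rarely meet.* Fix $v$ in layer $d$. Call a set of indices $t_1<\dots<t_j\le Q$ a *collision* if these queries are made, are balanced, and enter $v$ through distinct edges.

The answers before query $t_j$ determine whether these queries are made, are balanced, and use distinct edges. If they are, then $\varphi(e_{t_j})$ is conditionally independent of the other heads and satisfies (8). So the probability that $\{t_1,\dots,t_j\}$ is a collision is at most $8/w$ times the probability that $\{t_1,\dots,t_{j-1}\}$ is one. By induction and (7), the expected number of collisions of size $k$ is at most
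$$Q^k(8/w)^k\le(8m/b)^k.$$

Suppose that all fresh queries are balanced and $F_v\ge km$. Each edge carries at most $m$ fresh queries, so the number of collisions of size $k$ is at least
$$\frac{(km)\,((k-1)m)\cdots m}{k!}=m^k.$$
By Markov's inequality, this happens with probability at most $(8/b)^k$.

Summing over $v$ and $d$, the total failure probability is at most
$$2Dw^2b\exp(-b/32)+Dw(8/b)^k.$$
This is $o(1)$, because $w\le b^{2D}$ and $k=2D+1$. ∎

The bound on fresh queries controls all queries.

**Lemma 5.4.** *If $F_v<km$ for all vertices $v$ other than the root, then every color receives at most $M:=(D+1)k^Dm$ queries.*

*Proof.* Call an edge *heavy* if more than $m$ queries use it. A heavy edge contributes $m$ fresh queries to its head, so fewer than $k$ heavy edges enter any vertex. Fix a color. Tracing edges backwards shows that at most $k^{D-d}$ paths of heavy edges lead from layer $d$ to this color.

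In particular, at most $k^D$ blocks reach the color along heavy edges only. These blocks receive at most $k^Dm$ queries.

For any other query of this color, consider the last edge on its path that is not heavy. Suppose this edge enters the vertex $v$ in layer $d$. The query is fresh at layer $d$, so it is counted in $F_v$. Moreover, $v$ is one of at most $k^{D-d}$ vertices of that layer. The number of these queries is thus at most $\sum_{d=1}^Dk^{D-d}\cdot km\le Dk^Dm$. ∎

### 5.3 Bounding the distance between the hypotheses

*Proof of Lemma 5.2.* We generate the answers in advance. For each color $v$, draw its label and then a tape of independent signs with mean $\Delta\theta_v$. The $j$th query of color $v$ receives the $j$th entry of that tape. The tapes are independent of each other and of the graph.

Under hypothesis $i$, the first $M$ entries of a tape have the following density with respect to the uniform distribution on $\{-1,1\}^M$:
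$$f_i(y)=\mathbb E_{\theta\sim\mu_i}\prod_{j=1}^M(1+\Delta\theta y_j)=\sum_{A\subseteq[M]}\Delta^{|A|}\,\mathbb E_{\mu_i}\big[\theta^{|A|}\big]\prod_{j\in A}y_j.$$
In $f_0-f_1$, the terms with $|A|<2k$ cancel. The moments of order $j$ differ by at most $2\cdot2^j$, and the products $\prod_{j\in A}y_j$ are orthonormal. The total variation distance is therefore at most
$$\tfrac12\|f_0-f_1\|_2\le\Big(\sum_{j\ge2k}(4M\Delta^2)^j\Big)^{1/2}\le2\left(\frac{4(D+1)k^D}{b}\right)^k.$$
The last step holds once $4M\Delta^2=4(D+1)k^D/b$ is at most $1/2$.

There are $w\le b^{k-1}$ tapes. We can thus couple the two hypotheses so that they share the graph and the seed and, with probability $1-o(1)$, the first $M$ entries of every tape. By Lemmas 5.3 and 5.4, with probability $1-o(1)$ the run under hypothesis 0 reads no other entry. When both events hold, the two runs are identical. Since $\kappa$ depends only on $D$, the lemma follows. ∎

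### 5.4 From testing to regret

We now prove Theorem 3.2. Fix an algorithm, and put
$$b=\lfloor S^{1/D}\rfloor,\qquad w=\Big\lfloor\frac Z{2Db}\Big\rfloor,\qquad L=\Big\lceil\frac N{b^D}\Big\rceil.$$
Let $b_0\ge16$ be a constant depending only on $D$, large enough for Lemma 5.2 and such that $32c_0\sqrt{b_0}\ge1$.

**Small cases.** If $b<b_0$, then $Z\le S<b_0^D$. If $w=0$, then $Z<2Db$. In both cases $Z\le C_\varepsilon S^\varepsilon$, and (2) gives
$$S^{-\varepsilon}KNZ/\mathcal R_0\le C_\varepsilon\mathcal R_0\le C_\varepsilon\mathcal R(S,Z),$$
which proves the claim. From now on, assume $b\ge b_0$ and $w\ge1$.

**Choice of parameters.** Set
$$\delta=\frac{\kappa Kw}{64b^2\mathcal R_0},\qquad m=\max\Big\{L,\Big\lceil\frac1{b\delta^2}\Big\rceil\Big\},\qquad\Delta=\frac1{\sqrt{bm}},\qquad Q=\Big\lceil\frac{32\mathcal R_0}{\kappa K\Delta}\Big\rceil.$$
By (2), the quantity rounded up in the definition of $Q$ is at least $32c_0\sqrt b\ge1$. Since $\Delta\le\delta$,
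$$Q\le\frac{64\mathcal R_0}{\kappa K\Delta}=\frac w{b^2\delta\Delta}\le\frac w{b^2\Delta^2}=\frac{wm}b.\tag{9}$$
Also $w\le S<(2b)^D\le b^{2D}$, so (7) holds.

We have $m\le\max\{L,2/(b\delta^2)\}$, $L\le2N/b^D$, $b^D\ge S/2^D$, $w\ge Z/(4Db)$ and $b^3\le S^\varepsilon$. Therefore
$$N\Delta\ge c_\varepsilon\min\Big\{\sqrt{\frac{SN}b},\ \frac{KNZ}{b^3\mathcal R_0}\Big\}\ge c_\varepsilon S^{-\varepsilon}\min\Big\{\sqrt{SN},\ \frac{KNZ}{\mathcal R_0}\Big\}.$$
It remains to prove $\mathcal R(S,Z)\ge c_\varepsilon N\Delta$. If $Q>\kappa N/4$, then (9) gives $\mathcal R_0\ge\kappa^2N\Delta/128$, and we are done by (2). So assume $Q\le\kappa N/4$.

**The environments.** List the blocks lexicographically, and let $u(n)$ be the $\lceil n/L\rceil$th block. All rewards are Bernoulli, and arm 1 always has mean $1/2$. Each arm $a\ge2$ has its own independent graph and labels, and
$$g_n(a)=\tfrac12\big(1+\Delta\,\theta^a_{\chi^a(u(n))}\big).$$
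All of this is drawn before the game begins, so the adversary is oblivious.

Under $\mathbb P_0$, all labels are drawn from $\mu_0$. Arm 1 is then always optimal, and each play of another arm costs at least $\Delta/2$. Hence there is an arm $a\ge2$ whose number of plays $T_a$ satisfies
$$\mathbb E_0[T_a]\le\frac{2\mathcal R_0}{(K-1)\Delta}\le\frac{4\mathcal R_0}{K\Delta},\qquad\text{so that}\qquad\mathbb P_0(T_a\ge Q)\le\kappa/8.$$
Fix this arm. Under $\mathbb P_1$, its labels are drawn from $\mu_1$ instead, and nothing else changes.

**The optimal sequence is compressible.** Under $\mathbb P_1$, the optimal arm at time $n$ is $a$ if $\theta^a_{\chi^a(u(n))}=1$, and arm 1 otherwise. It is constant on each block, so $S(a^*)<b^D\le S$.

To bound $Z(a^*)$, associate a word with each vertex of the graph of arm $a$. A color gets $L$ copies of its optimal arm. Any other vertex gets the concatenation, in order, of the words of the heads of its $b$ edges. Then $a^*$ is a prefix of the word of the root.

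Parse that word by depth-first search, expanding each vertex only on its first visit. An edge leading to a vertex visited earlier costs one phrase, a copy of its word. An edge leading to a new color costs at most two phrases. Every edge is followed at most once, and there are at most $Dwb$ edges. Truncating the parse at position $N$ gives
$$Z(a^*)\le2Dwb\le Z.$$
Every environment drawn under $\mathbb P_1$ therefore belongs to our class, and $\mathcal R(S,Z)\ge\mathbb E_1[R_N]$.

**The algorithm does not notice.** We turn the algorithm into a tester for the graph and labels of arm $a$. The seed simulates the algorithm's randomness and all other arms. A play of arm $a$ at time $n$ becomes a query of $u(n)$, and the answer $y$ becomes the reward $(1+y)/2$. The tester stops after $Q$ queries or at time $N$, and outputs whether it made $Q$ queries.

Each block is queried at most $L\le m$ times, so Lemma 5.2 applies and gives
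$$\mathbb P_1(T_a\ge Q)\le\kappa/4.$$

Let $N_a$ be the number of time steps at which arm $a$ is optimal, so that $\mathbb E_1[N_a]=\kappa N$. At each of these time steps, any other arm loses at least $\Delta/2$. Since $T_a\le Q+N\,\mathbb I\{T_a\ge Q\}$,
$$\mathbb E_1[R_N]\ge\frac\Delta2\,\mathbb E_1[N_a-T_a]\ge\frac\Delta2\Big(\kappa N-\frac{\kappa N}4-\frac{\kappa N}4\Big)=\frac{\kappa N\Delta}4.$$
This proves Theorem 3.2. ∎

## 6 Conclusions

Two ways of compressing the sequence of optimal arms lead to the same square-root regret bound when the compressed size is known, but behave differently when it is not. Adapting to the number of switches costs at most logarithmic factors. For the number of Lempel–Ziv phrases, adaptation turns $\sqrt Z$ into $Z$. For a fixed number of arms, the better of the two resulting bounds is essentially the best guarantee that depends on both quantities.

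Three questions remain open. The lower bound loses a factor $S^\varepsilon$, and we do not know whether this loss can be made logarithmic. The dependence on $K$ is tight when only $Z$ is restricted, but the joint bounds can differ by up to a further factor $\sqrt K$. Finally, AUDIT keeps a weight for every sequence of arms, and we do not know a polynomial-time algorithm with the same regret.

## A Auxiliary proofs

**Proof of Lemma 4.1.** Put $l_n(\xi)=\langle\xi_n,\hat\ell_n\rangle\ge0$. Under the normalized weights at time $n$, the average of $l_n$ is $\langle P_n,\hat\ell_n\rangle=1-r_n$. By Jensen's inequality, the average of $l_n^2$ is at most $\sum_aP_n(a)\hat\ell_n(a)^2\le1/P_n(A_n)$.

We use $\exp(-x)\le1-x+x^2/2$ for $x\ge0$, and $\log(1+x)\le x$. At each $n\in T$, the logarithm of the total weight then increases by at most $-\eta(1-r_n)+\eta^2/(2P_n(A_n))$. The total weight starts at $1$ and is always at least the weight of $\xi$. Hence
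$$\sum_{n\in T}\big(1-r_n-l_n(\xi)\big)\le\frac{\log(1/\omega(\xi))}\eta+\frac\eta2\sum_{n\in T}\frac1{P_n(A_n)}.$$
Given the information available before $A_n$ is drawn, $l_n(\xi)$ has mean $1-\langle\xi_n,g_n\rangle$, the variable $1/P_n(A_n)$ has mean $K$, and $r_n-g_n(A_n)$ has mean zero. Taking expectations proves the lemma. ∎

**Proof of Lemma 5.1.** Choose distinct points $x_1,\dots,x_{2k}\in[-2,-1]$, and let $\mu_0$ be uniform on them. By Lagrange interpolation, there are real numbers $\alpha_j$ such that $f(1)=\sum_j\alpha_jf(x_j)$ for every polynomial $f$ of degree less than $2k$. In particular $\sum_j\alpha_j=1$, so
$$\kappa=\frac1{2k\max_j|\alpha_j|}$$
lies in $(0,1]$.

Let $\mu_1$ put mass $\kappa$ on $1$ and mass $\frac1{2k}-\kappa\alpha_j\ge0$ on $x_j$. For every polynomial $f$ of degree less than $2k$,
$$\int f\,d\mu_1-\int f\,d\mu_0=\kappa\Big(f(1)-\sum_j\alpha_jf(x_j)\Big)=0.$$
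Thus $\mu_1$ is a probability distribution with the required moments. ∎
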